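# How Closely Can Reward-Directed Generation Meet Its Target? Sharp Minimax Gaps under a Distribution-Shift Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-directed generation fits a reward model to a small labeled dataset, pseudo-labels a large unlabeled one, and samples designs conditioned on a target reward. Li et al. (2024) bound the gap between the target and the generated reward by a regression error that grows with distribution shift. We determine the smallest gap that any method can guarantee.

Suppose that the designs have an unknown distribution on an unknown $d$-dimensional subspace, a fraction $p$ of them reach the target, and there are $n$ labels with Gaussian noise of variance $\sigma^2$. Allow the generated distribution to exceed the data distribution by a factor $K$. For linear rewards, the minimax gap is
$$(\kappa(p)+o(1))\,\sigma\sqrt{\frac{d}{2n\log\min\{K,d\}}},$$
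with an explicit constant that changes form at $p\approx0.086$. For $\alpha$-Hölder rewards and light-tailed designs, it has order
$$\left(\frac{\log^{d/2}(1/p)}{pn\log\min\{pK,n\}}\right)^{\alpha/(2\alpha+d)}.$$
The optimal gap therefore decreases as more shift is allowed, and for large $K$ it is of smaller order than the regression error. As a corollary, we obtain the exact asymptotic minimax regret of offline linear bandits under single-policy concentrability.

## 1 Introduction

Conditional generative models turn offline optimization into sampling. The user names a reward value $a$ and receives designs that are meant to attain it. Li et al. (2024), extending Yuan et al. (2023), analyze this procedure for diffusion models trained on pseudo-labeled data. They measure a generated distribution $\hat P$ by
$$\mathtt{SubOpt}(\hat P;a)=a-\mathbb E_{x\sim\hat P}[f^*(x)],$$
where $f^*$ is the true reward.

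Their bound consists of two diffusion errors and a reward-learning error. The last term remains even with unlimited unlabeled data. For linear rewards it has order $\sqrt{\operatorname{Tr}(\hat\Sigma_\lambda^{-1}\Sigma_{P_a})\,d\log n/n}$, where the trace compares the conditional and empirical second moments of the designs. For Hölder rewards it is $n^{-\alpha/(2\alpha+d)}$, up to logarithms, times the square root of a shift coefficient. They relate the linear bound to optimal guarantees for off-policy bandits, but prove no lower bound. This leaves two questions:

> *What is the smallest gap to a target that the labeled data permit?*
>
> *How does that gap depend on how far the generator may move from the data?*

**Our Approach.** We separate two quantities that a single shift coefficient combines. The *coverage* $p$ is the fraction of designs that reach the target. The *budget* $K$ bounds the density ratio of generated designs to data. A budget of $1/p$ suffices when the reward is known. When it is estimated, a larger budget can be spent on accepting only designs whose pseudo-label exceeds the target by $t$ standard errors. Such designs are strongly overestimated, but their true reward falls short by only about $1/t$ standard errors. We show that a weighted version of this rule is optimal.

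**Contributions.**

1. For linear rewards and arbitrary design distributions, we find the minimax gap with its exact constant (Theorem 1). For $K\le d$, a lower bound of the same order holds for the Gaussian latent model of Li et al. (Proposition 2).
2. We deduce the exact asymptotic minimax regret of offline linear bandits under single-policy concentrability (Corollary 1).
3. For Hölder rewards of any smoothness, we find the minimax rate jointly in $n$, $p$ and $K$, including all logarithms (Theorem 2). No lower bound on the design density is needed.

We treat real-valued labels with Gaussian noise, and do not treat preference labels. Our lower bounds hold even when the design distribution is known. Our upper bounds reweight the unlabeled designs, so they make no claim about score estimation or the novelty of the samples.

## 2 Related Work

### 2.1 Reward-Directed Generation

Fu et al. (2024) sharpen the distribution-estimation theory of conditional diffusion and apply it to reward-directed generation. We study the cost of learning the reward.

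For inference-time alignment, Huang et al. (2025) show that regret of the order of the reward model's root-mean-square error is unavoidable when only that error is known. Our gain uses the randomness of the error. The observation that selection under noise acts as an exponential tilt is not ours; see X. Li (2026) for a recent treatment. Gui et al. (2026) show that unequal noise levels can defeat plain best-of-$N$ selection.

### 2.2 Offline Bandits

Pessimism gives regret $\tilde O(\sqrt{C^\star d/n})$ in linear bandits with single-policy concentrability $C^\star$. See G. Li et al. (2022), and Rashidinejad et al. (2021) for the tabular theory. The lower bounds in these papers concern contextual problems, feature-based coverage or a single optimal arm, so they do not conflict with our results.

The closest work is Di et al. (2026, Proposition 5.4), which sharpens Ji et al. (2026). They consider $d$ uniformly sampled arms, of which a fraction $p$ are optimal, and determine the minimax regret up to constants at every sample size. For large samples it is $\log(1/p)\sqrt{d/(n\log d)}$. The logarithm in the denominator is thus known for independent, equally sampled arms.

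We extend it to arbitrary unknown linear designs, where errors are correlated and have unequal variances, and to Hölder rewards. The worst-case dependence on $p$ then becomes polynomial. The exact constant and the dependence on $K$ appear to be new even for their model.

### 2.3 Nonparametric Optimization

Maximizing a Hölder function from passive samples has minimax error $n^{-\alpha/(2\alpha+d)}$ up to logarithmic factors (Wang et al., 2018). An effective sample size of $n\log n$ is familiar from the estimation of nonsmooth functionals such as the $L_1$ norm (Lepski et al., 1999; Han et al., 2020). There it comes from polynomial approximation, whereas here it comes from selection.

Our proofs borrow the leave-one-out leverage argument of Forster and Warmuth (2002) and the barycentric spanners of Awerbuch and Kleinberg (2008).

## 3 Problem Setup

We observe two independent datasets. The unlabeled set $\mathcal D_{\rm unlabel}$ has $n_1$ i.i.d. designs from an unknown law $P$ on $\mathbb R^D$. The labeled set is $\mathcal D_{\rm label}=\{(X_i,y_i)\}_{i=1}^n$, with $n<n_1$ i.i.d. pairs. Here $X_i\sim P$ and $y_i\sim\mathsf N(f^*(X_i),\sigma^2)$ given $X_i$, and $\sigma>0$ is known. We use the latent structure of Li et al. (2024).

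**Assumption 1.** Under $P$, $x=Az$ for a latent variable $z\in\mathbb R^d$ and an unknown $A\in\mathbb R^{D\times d}$ with orthonormal columns. The reward is
$$f^*(x)=g^*(A^\top x)+h^*(\|x-AA^\top x\|_2),\qquad h^*\le0,\quad h^*(0)=0.$$

**Assumption 2.** The target $a$ is *$p$-covered*: $P(f^*(x)\ge a)\ge p$.

A *generator* receives the data, $a$ and $p$, and returns a random design $\hat x$. Let $\hat P$ be the law of $\hat x$ given $\mathcal D_{\rm label}$.

The generator has *budget* $K<\infty$ if $\hat P\le KP$ almost surely on every instance. It has budget $\infty$ if $\hat x$ lies in the support of $P$. Some such restriction is needed, because a linear reward is unbounded along the subspace.

For a class of instances $(P,f^*,a)$, the minimax gap is
$$\mathcal R_K=\inf_{\text{generators with budget }K}\ \sup_{(P,f^*,a)}\ \mathbb E\big[\mathtt{SubOpt}(\hat P;a)\big].$$
The upper bounds in Theorems 1 and 2 hold for the larger loss $\mathbb E(a-f^*(\hat x))_+$, which we call the *shortfall*. They therefore do not rely on good samples offsetting bad ones.

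## 4 Reward-Directed Generation via Overshooting

**Notation.** The standard normal density and upper tail are $\phi$ and $\bar\Phi$. For $v\ge0$, put
$$u(v)=\frac1{1+ve^{1+v}}.$$
This function decreases from $1$ to $0$, and $u(v)\le e^{-v}$.

The algorithm uses a *pool* $x_1,\dots,x_m$ of unlabeled designs and one spare design $x_0$. It also uses a reward estimate $\hat f(x_j)$ for $j$ in a *usable set* $U\subseteq[m]$. We require $\hat f$ to be affine in the labels, with $U$ and the coefficients determined by the designs. The pseudo-labels are
$$\hat y_j=\hat f(x_j)+\xi_j,\qquad \xi_j\overset{\rm i.i.d.}{\sim}\mathsf N(0,\nu^2),\qquad j\in U.$$
Given all designs, they are jointly Gaussian. Their means $\mu_j$ are unknown, but their standard deviations $s_j$ and correlations $\rho_{ij}$ are known.

**Algorithm 1 (Weighted Overshooting).** The parameters are $t\ge1$, $\epsilon\in(0,1/8]$ and $\nu>0$. Set $k=\lceil(1-2\epsilon)pm\rceil$ and $\Omega_0=\epsilon k\bar\Phi(t)/2$.

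1. **Screening.** If $m-|U|>\epsilon pm$, return $x_0$.
2. **Weighting.** Let $r>0$ solve $\sum_{j\in U}u(rt/s_j)=(1-2\epsilon)k$. Put $u_j=u(rt/s_j)$, $\omega_j=1-u_j$ and $J=\{j\in U:\omega_j\ge\epsilon\}$.
3. **Conditioned generation.** Accept $j\in J$ if $\hat y_j\ge a+ts_j$. Let $\Omega$ be the sum of $\omega_j$ over accepted indices. If $\Omega\ge\Omega_0$, return an accepted $x_j$ with probability $\omega_j/\Omega$.
4. **Fallback.** Otherwise, choose uniformly among the $\lceil\epsilon k\rceil$ members of $J$ with the largest pseudo-labels.

Li et al. add pseudo-label noise as a device for their proofs. Here it keeps the correlations small among designs whose rewards are estimated very precisely.

## 5 Statistical Analysis of Overshooting

The number $r$ in Step 2 can be computed from the designs alone. When correlations are small on average, it bounds the shortfall up to a factor close to one. Define
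$$\varrho^2=\frac1k+\frac1{k^2}\sum_{i\ne j\in U}\rho_{ij}^2,\qquad 
\eta=1\wedge\frac{32}{\epsilon^2}\Big(t^2\varrho+\frac{\varrho^2}{\bar\Phi(t)}\Big),\qquad 
K_t=\frac3{\epsilon p\bar\Phi(t)}.$$

**Proposition 1 (Shortfall of Generated Samples).** Algorithm 1 is well defined and has budget $K_t$. Condition on all designs. Suppose that Step 1 is passed and that $\mu_j\ge a$ for at least $k$ indices $j\in U$. Then the returned index $\hat\jmath$ satisfies
$$\mathbb E(a-\mu_{\hat\jmath})_+\le r\Big(1+\frac{32t}{\epsilon}\sqrt{\eta\log(2K_t)}\Big).$$

Appendix A contains the proof. The main idea is that a design whose mean is $g$ below the target is accepted at most $e^{-tg/s_j}$ times as often as a design on target. The weights balance this effect across different values of $s_j$.

## 6 Optimization Theory

### 6.1 Results under Linear Reward

**Assumption 3.** $g^*(z)=\beta^{*\top}z$ and $\mathbb E_P[f^*(x)^2]\le1$. The law of $z$ is otherwise arbitrary.

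This includes the linear Gaussian model of Li et al. Let $v_0\approx1.1886$ be the positive root of $v(v-1)e^{1+v}=2$, and let $p_0=u(v_0)\approx0.0862$. With $W$ the Lambert function, define
$$\kappa(p)=\begin{cases}W\!\left(\dfrac{1-p}{ep}\right)=u^{-1}(p),&p_0\le p<1,\\[3mm] v_0\sqrt{p_0/p}\approx0.349/\sqrt p,&0<p\le p_0.\end{cases}$$
The function $\kappa$ is continuous and decreasing.

**Theorem 1 (Exact Minimax Gap).** Fix $p\in(0,1)$ and $\sigma>0$. Let $d\to\infty$, $n/(d\log d)\to\infty$ and $K\to\infty$, with $K=\infty$ allowed. Under Assumptions 1–3, uniformly in $D\ge d$,
$$\mathcal R_K=(\kappa(p)+o(1))\,\sigma\sqrt{\frac d{2n\log(K\wedge d)}}.$$

The upper bound is proved in Appendix B and the lower bound in Appendix D. The hard instances there are discrete. The next result, also proved in Appendix D, shows that Gaussian latents give the same order when $K\le d$.

**Proposition 2 (Gaussian Latents).** Let $p<1/2$, $z_p=\bar\Phi^{-1}(p)$ and $1<K<\infty$. Put $\tau=\sigma\sqrt{d/(2n\log K)}$ and suppose that $z_p\tau\le2$. Then $\mathcal R_K\ge z_p^2\tau/4$, even on the subclass with $z\sim\mathsf N(0,I_d)$ and $\|\beta^*\|_2\le1$.

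Now consider an offline linear bandit with an arbitrary action set in $\mathbb R^d$ and mean rewards in $[-1,1]$. The learner sees only $\mathcal D_{\rm label}$ and does not know the optimal value. Single-policy concentrability $C^\star$ means that some optimal policy, possibly randomized, is at most $C^\star P$. Equivalently, the optimal actions have $P$-mass at least $1/C^\star$.

**Corollary 1 (Offline Linear Bandits).** Fix $C^\star>1$ and $\sigma>0$. Let $d\to\infty$, $n/(d\log d)\to\infty$ and $\log n=d^{o(1)}$. The minimax expected regret over these bandits is
$$(\kappa(1/C^\star)+o(1))\,\sigma\sqrt{\frac d{2n\log d}}.$$

See Appendix B.3 for the proof.

**Implications and Discussions:**

1) The scale $\sqrt{d/n}$ of regression and of pessimism is not the limit for this problem. It can be improved by a factor of order $\sqrt{\log(K\wedge d)}$, and by no more.

2) Distribution shift reduces the optimal gap. The worst-case benefit stops at $K=d$.

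3) For $p\ge p_0$, the least favorable design is uniform on $d$ orthogonal directions. In this range, Corollary 1 also gives the exact constant for the model of Di et al. (2026). For $p<p_0$, the least favorable design puts mass $1-p/p_0$ on a point that carries no information.

### 6.2 Extension to Nonparametric Setting

**Assumption 4.** For some $\alpha>0$, $\|g^*\|_{\mathcal H^\alpha(\mathbb R^d)}\le1$, so that in particular $|g^*|\le1$. The latent variable satisfies $\mathbb P(\|z\|_2>R)\le2e^{-R^2}$ for all $R>0$.

We require neither a density for $z$ nor a Lipschitz score.

**Theorem 2 (Minimax Rate for Hölder Rewards).** Fix $\alpha,d,\sigma$ and $\gamma\in(0,1)$. Under Assumptions 1, 2 and 4, for all sufficiently large $n$, all $p\in[n^{-\gamma},1/2]$ and all $K\in[200/p,\infty]$,
$$\mathcal R_K\asymp\left(\frac{\log^{d/2}(1/p)}{pn\log(pK\wedge n)}\right)^{\frac\alpha{2\alpha+d}}.$$
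The implied constants depend only on $\alpha,d,\sigma,\gamma$. The lower bound for $K=\infty$ also holds for generators that may return any point of $\mathbb R^D$.

The upper bound is proved in Appendix C and the lower bound in Appendix D.

**Implications and Discussions:**

1) The exponent of $n$ in the reward-learning term of Li et al. is optimal over this class. For fixed $p$, the only improvement available to any generator is to replace $n$ by $n\log n$.

2) If their shift coefficient is bounded by a density ratio $1/p$, their bound scales as $p^{-1/2}$. The correct power is $p^{-\alpha/(2\alpha+d)}$.

3) The ideal conditional law $P(\cdot\mid f^*\ge a)$ needs only the budget $1/p$. A generator with $K=O(1/p)$ cannot gain the factor $\log n$. The full gain requires $pK\ge n^{\Omega(1)}$, so a rate-optimal generator must move polynomially further from the data than the ideal law does.

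## A Proof of Proposition 1

**The algorithm is well defined.** If Step 1 is passed, then $|U|\ge k$, so $r$ exists and is unique. Since $u_j>1-\epsilon$ on $U\setminus J$,
$$\sum_{j\in J}u_j+|U\setminus J|\le\frac{1-2\epsilon}{1-\epsilon}\,k\le(1-\epsilon)k.\tag{1}$$
Every $k$-element subset of $U$ therefore has at least $\lceil\epsilon k\rceil$ members in $J$. In particular, Step 4 can be carried out.

**Budget.** Let $\pi$ be the probability vector on the pool used in Step 3 or Step 4. In both cases $\pi_j\le1/\Omega_0$. Averaging over the unlabeled data gives $\hat P\le(1+m/\Omega_0)P$. Since $k\ge3pm/4$, we have $1+m/\Omega_0\le K_t$.

**A dominating sum.** From now on, condition on the designs. Write
$$\hat y_j=\mu_j+s_jG_j,\qquad g_j=(a-\mu_j)_+,\qquad v_j=rt/s_j.$$
Fix $S\subseteq U$ with $|S|=k$ and $\mu_j\ge a$ on $S$. For $j\in J$, define
$$F_j=\begin{cases}-r\omega_j\mathbf 1\{G_j\ge t\},&j\in S,\\ \omega_j(g_j-r)_+\mathbf 1\{G_j\ge t+g_j/s_j\},&j\notin S.\end{cases}$$
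Comparing term by term,
$$-r\Omega\le\sum_{j\text{ accepted}}\omega_j(g_j-r)\le F:=\sum_{j\in J}F_j.$$
On the event $\{F\le-r\Omega_0\}$, it follows that $\Omega\ge\Omega_0$ and $\sum_j\pi_jg_j\le r$. We now show that this event has probability at least $1-\eta$.

**Moments.** Maximize over $g\ge r$ and use $\omega_j=u_jv_je^{1+v_j}$. This gives
$$\omega_j(g-r)e^{-v_jg/r}\le ru_j,\qquad \omega_j^2(g-r)^2e^{-v_jg/r}\le4r^2u_j^2e^{v_j}\le4r^2u_j.$$
For $x\ge0$ we have $\phi(t+x)\le e^{-tx}\phi(t)$ and $\bar\Phi(t+x)\le e^{-tx}\bar\Phi(t)$. Hence, for $j\in J\setminus S$,
$$\mathbb EF_j\le ru_j\bar\Phi(t),\qquad|\mathbb EF_jG_j|\le ru_j\phi(t),\qquad\mathbb EF_j^2\le4r^2u_j\bar\Phi(t).$$
For $j\in J\cap S$,
$$\mathbb EF_j=r(u_j-1)\bar\Phi(t),\qquad|\mathbb EF_jG_j|\le r\phi(t),\qquad\mathbb EF_j^2\le r^2\bar\Phi(t).$$
Since $|J\cap S|\ge k-|U\setminus J|$, inequality (1) gives
$$\mathbb EF\le-\epsilon kr\bar\Phi(t)=-2r\Omega_0.$$

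Let $c_{jl}$ be the coefficients of $F_j$ in the orthonormal Hermite basis, so that $c_{j1}=\mathbb EF_jG_j$. For $i\ne j$,
$$\operatorname{Cov}(F_i,F_j)=\sum_{l\ge1}\rho_{ij}^lc_{il}c_{jl}\le|\rho_{ij}c_{i1}c_{j1}|+4r^2\bar\Phi(t)\rho_{ij}^2.$$
The moment bounds also give $\sum_jc_{j1}^2\le2kr^2\phi(t)^2$ and $\sum_j\mathbb EF_j^2\le5kr^2\bar\Phi(t)$. By Cauchy–Schwarz,
$$\operatorname{Var}F\le k^2r^2\big(2\phi(t)^2\varrho+5\bar\Phi(t)\varrho^2\big).$$
For $t\ge1$ we have $\phi(t)\le2t\bar\Phi(t)$. Chebyshev's inequality now yields $\mathbb P(F>-r\Omega_0)\le\eta$.

**The exceptional event.** For $j\in J$ we have $\epsilon\le\omega_j\le v_je^{1+v_j}$. Thus $v_j\ge\epsilon/8$ and $s_j\le\bar s:=8rt/\epsilon$.

Let $H$ be the maximum of $\sum_j\pi'_j|G_j|$ over probability vectors $\pi'$ on $J$ with entries at most $1/\Omega_0$. Jensen's inequality gives $e^{H^2/4}\le\Omega_0^{-1}\sum_je^{G_j^2/4}$. Therefore
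$$\mathbb EH^2\le4\log(\sqrt2\,m/\Omega_0)\le4\log(2K_t).$$

We claim that $\sum_j\pi_jg_j\le2\bar sH$ always holds. In Step 3, every accepted index has $g_j\le s_j|G_j|$, which suffices. In Step 4, let $I$ be the chosen set and take $I'\subseteq J\cap S$ of the same size. Then
$$\sum_Ig_j\le\sum_I(a-\hat y_j)_++\bar s\sum_I|G_j|\le\sum_{I'}(a-\hat y_j)_++\bar s\sum_I|G_j|\le\bar s\sum_{I'}|G_j|+\bar s\sum_I|G_j|.$$
Dividing by $|I|$ proves the claim. Finally, Cauchy–Schwarz gives
$$\mathbb E\sum_j\pi_jg_j\le r+2\bar s\sqrt{\eta\,\mathbb EH^2},$$
which is at most the stated bound. ∎

In the next two appendices, call the pool *rich* if at least $(1-\epsilon)pm$ of its designs have $f^*\ge a$. By Chernoff's bound, this fails with probability at most $e^{-\epsilon^2pm/2}$. Proposition 1 applies whenever the pool is rich, Step 1 is passed, and $\mu_j\ge f^*(x_j)$ on $U$. We set $r=0$ if the algorithm stops at Step 1.

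## B Upper Bounds in Section 6.1

### B.1 Supporting Lemmas

**Lemma 1.** In Algorithm 1,
$$r\le\frac{\kappa((1-2\epsilon)^2p)}{t}\Big(\frac1m\sum_{j\in U}s_j^2\Big)^{1/2}.$$

*Proof.* Put $\psi(\zeta)=u(v)$ with $v=\zeta^{-1/2}$, and $\psi(0)=0$. Let $\zeta_0=v_0^{-2}$.

The derivative in $v$ of $\zeta/\psi(\zeta)=v^{-2}+e^{1+v}/v$ is $v^{-3}(v(v-1)e^{1+v}-2)$. So $\psi(\zeta)/\zeta$ is maximal at $\zeta_0$. The line $p_0\zeta/\zeta_0$ therefore lies above $\psi$ and is tangent to it at $\zeta_0$.

Next, $\psi'(\zeta)=\frac12v^3(1+v)e^{1+v}u(v)^2$. For $v\le v_0<1.2$,
$$\frac{\mathrm d}{\mathrm dv}\log\psi'=\frac3v+\frac1{1+v}+1-2(1-u(v))\frac{1+v}v\ge\frac1v+\frac1{1+v}-1>0.$$
Hence $\psi$ is concave on $[\zeta_0,\infty)$.

Let $\bar\psi$ equal the tangent line on $[0,\zeta_0]$ and $\psi$ beyond. It is concave, strictly increasing and at least $\psi$. By the definition of $\kappa$, it satisfies $\bar\psi(\kappa(p')^{-2})=p'$ for every $p'\in(0,1)$. Step 2 and Jensen's inequality give
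$$(1-2\epsilon)^2p\le\frac1m\sum_{j\in U}\psi\Big(\frac{s_j^2}{r^2t^2}\Big)\le\bar\psi\Big(\frac1{mr^2t^2}\sum_{j\in U}s_j^2\Big).$$
Inverting $\bar\psi$ proves the lemma. ∎

Let $V=\sum_iX_iX_i^\top$. Define $\ell(x)=x^\top V^+x$ if $x\in\operatorname{range}V$, and $\ell(x)=\infty$ otherwise.

**Lemma 2.** For fresh independent $x,x'\sim P$, with the convention $\infty/\infty=1$,
$$\mathbb E\frac{\ell(x)}{1+\ell(x)}\le\frac dn,\qquad\mathbb E\big[(x^\top V^+x')^2\,\mathbf 1\{\ell(x),\ell(x')\le\epsilon\}\big]\le\frac{(1+\epsilon)^4d}{n^2}.$$

*Proof.* The hat matrix of $X_1,\dots,X_n,x$ is an orthogonal projection of rank at most $d$. By Sherman–Morrison, its last diagonal entry is $\ell(x)/(1+\ell(x))$. This entry is $1$ when $x\notin\operatorname{range}V$. Exchangeability gives the first bound.

Now append both $x$ and $x'$. On the event in the second bound, put $L=[x\ x']^\top V^+[x\ x']$. The last $2\times2$ block of the hat matrix is $I-(I+L)^{-1}$. Its off-diagonal entry is $L_{12}/\det(I+L)$, and $\det(I+L)\le(1+\epsilon)^2$. The squared entries of the hat matrix sum to at most $d$, so exchangeability gives the second bound. ∎

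### B.2 Proof of the Upper Bound in Theorem 1

Fix $\epsilon\in(0,1/8]$. Constants below may depend on $\epsilon,p,\sigma$. We take $m=n$, although the proof uses only $m\asymp n$. Let $\Lambda=\log(K\wedge d)$ and choose
$$\hat f(x)=x^\top V^+\sum_iX_iy_i,\qquad U=\{j:\ell(x_j)\le\epsilon\},\qquad\nu^2=\frac{\epsilon\sigma^2d}n,\qquad t^2=2(1-\epsilon)\Lambda.$$
Then $K_t=O(te^{(1-\epsilon)\Lambda})$, so eventually $K_t\le K$. On $U$ we have $\mu_j=f^*(x_j)$ and $s_j^2=\sigma^2\ell(x_j)+\nu^2$. For $i\ne j$ in $U$ we have $|\rho_{ij}|\le\sigma^2|x_i^\top V^+x_j|/\nu^2$.

Lemma 2 gives
$$\mathbb E\frac1m\sum_{j\in U}s_j^2\le(1+2\epsilon)\frac{\sigma^2d}n,\qquad\mathbb E\varrho^2=O(1/d).$$
It follows that $\mathbb E\eta=O(t^2d^{-1/2}+td^{-\epsilon})$, while $t^2\log(2K_t)=O(\log^2d)$.

Consider the event that the pool is rich and Step 1 is passed. By Proposition 1, Cauchy–Schwarz and Lemma 1, its contribution to the shortfall is at most
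$$(1+o(1))\sqrt{\mathbb Er^2}\le(1+o(1))\,\kappa\big((1-2\epsilon)^2p\big)\sqrt{\frac{1+2\epsilon}{1-\epsilon}}\;\sigma\sqrt{\frac d{2n\Lambda}}.\tag{2}$$

Two events remain. Assumptions 2 and 3 imply $a\le p^{-1/2}$.

- By Lemma 2 and Markov's inequality, the algorithm stops at Step 1 with probability $O(d/n)$. It then returns the independent design $x_0$, whose shortfall is $O(1)$.
- The loss is always at most $p^{-1/2}+\max_{0\le j\le m}|f^*(x_j)|$, which has $L^2$ norm $O(\sqrt m)$. A pool that is not rich therefore contributes $O(\sqrt m\,e^{-\epsilon^2pm/4})$.

Both contributions are $o(\sqrt{d/(n\Lambda)})$, because $n/(d\log d)\to\infty$. Letting $\epsilon\downarrow0$ in (2) completes the proof. ∎

### B.3 Proof of Corollary 1

Set aside $m=\lceil\epsilon n\rceil$ observations as the pool and one as the spare, and hide their labels. Apply the construction of Appendix B.2 to the remaining observations, with $p=1/C^\star$ and $K=\infty$.

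Steps 1 and 2, and the fallback distribution, do not depend on $a$. As $a$ ranges over $\mathbb R$, the accepted sets are nested. So at most $m+1$ distinct vectors $\pi$ arise. Reveal the pool's labels $y'_j$, and sample from the vector that maximizes $\sum_j\pi_jy'_j$.

The candidate vectors are independent of the noise in these labels, and each has $\|\pi\|_2^2\le1/\Omega_0$. Compare the selected vector with the one obtained when $a$ is the optimal value. By the Gaussian maximal inequality, the loss in expected reward is at most
$$\sigma\sqrt{\frac{2\log(m+1)}{\Omega_0}}=O\Big(\sqrt{\frac{td^{1-\epsilon}\log n}n}\Big)=o\Big(\sqrt{\frac d{n\log d}}\Big).$$
The upper bound follows from Appendix B.2 as $\epsilon\downarrow0$.

For the lower bound, use the instances of Appendix D.2 with the support of $P$ as the action set. On every covered instance there, the target is the optimal value. ∎

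## C Upper Bound in Section 6.2

Constants in this appendix depend only on $\alpha,d,\sigma,\gamma$. Take $m=n$ and $\epsilon=1/8$, and set
$$\Lambda=\log(pK\wedge n),\qquad R^2=\log\frac{64}p,\qquad h^{2\alpha+d}=\frac{R^d}{pn\Lambda},\qquad M=\Big(\frac{3R}h\Big)^d.$$
Thus $M\asymp pn\Lambda h^{2\alpha}$. Since $p\ge n^{-\gamma}$, there is $c>0$ such that $h\le n^{-c}$ and $n^c\le M\le pn$ for large $n$. We must prove that the shortfall is $O(h^\alpha)$.

### C.1 Reward Estimation

Let $E$ be the span of the $2n$ labeled and pool designs. It lies in the range of $A$. As a function of $E$ alone, partition $\{x\in E:\|x\|_2\le R\}$ into at most $M$ cells, each within distance $h$ of a center in $E$. The $2n$ designs remain exchangeable given $E$.

Let $\varphi(x)$ list the monomials on $E$ of degree less than $\alpha$. Their number is at most a constant $q=q(\alpha,d)$. A set $I$ of labeled indices *represents* $x$ if $|I|\le q$, its designs lie in the cell of $x$, and
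$$\varphi(x)=\sum_{i\in I}c_i\varphi(X_i)\quad\text{with all }|c_i|\le1.$$
The *depth* $N(x)\le n$ is the largest number of pairwise disjoint sets that represent $x$. Put
$$U=\{j:\|x_j\|_2\le R,\ N(x_j)\ge1\}.$$

For $j\in U$, average $\sum_{i\in I}c_iy_i$ over $N(x_j)$ disjoint representing sets. This average reproduces polynomials of degree less than $\alpha$, and its weights have $\ell_1$ norm at most $q$. By Taylor's theorem, its bias is at most a known $b=O(h^\alpha)$ in absolute value. Define $\hat f(x_j)$ as this average plus $b$. Then
$$f^*(x_j)\le\mu_j\le f^*(x_j)+2b,\qquad\operatorname{Var}\hat f(x_j)\le\frac{\sigma^2q}{N(x_j)}.\tag{3}$$
Given the designs, estimates in different cells are independent.

**Lemma 3.** For distinct pool indices $i,j$ and integers $l,l'\ge0$,
$$\mathbb P\big(\|x_j\|_2\le R,\ N(x_j)\le l\big)\le\frac{Mq(l+1)}n,$$
$$\mathbb P\big(x_i,x_j\text{ share a cell},\ N(x_i)\le l,\ N(x_j)\le l'\big)\le\frac{Mq^2(l+2)(l'+2)}{n^2}.$$

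*Proof.* Consider any finite family of points in one cell. Call a member *$l$-shallow* if its depth with respect to the other members is at most $l$. We claim that at most $q(l+1)$ members are $l$-shallow.

Among the vectors $\varphi(\cdot)$ of the family, choose a basis of their span with maximal volume. By Cramer's rule, it represents every member with coefficients in $[-1,1]$. Remove this basis and repeat, for $l+1$ rounds or until the family is exhausted. At most $q(l+1)$ members are removed, and every survivor has $l+1$ disjoint representing sets. This proves the claim.

The first bound follows by exchangeability of $X_1,\dots,X_n,x_j$.

For the second, adding one point raises a depth by at most one. On the stated event, $x_i$ is therefore $(l+1)$-shallow and $x_j$ is $(l'+1)$-shallow among $X_1,\dots,X_n,x_i,x_j$. Each cell contains at most $q^2(l+2)(l'+2)$ such ordered pairs. Exchangeability completes the proof. ∎

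### C.2 Proof of the Upper Bound in Theorem 2

Choose $t$ and $\nu$ by
$$\frac1{\bar\Phi(t)}=\frac{pK}{24}\wedge\sqrt M,\qquad\nu^2=\frac M{pn\log^2n}.$$
Since $pK\ge200$, we have $t\ge1$, $t^2\asymp\Lambda$ and $K_t\le K$. Also $\nu\asymp th^\alpha/\log n$.

**Correlations.** If $i\ne j$ in $U$ lie in different cells, then $\rho_{ij}=0$. Otherwise (3) gives
$$\rho_{ij}^2\le\frac{\sigma^4q^2}{\nu^4N(x_i)N(x_j)}.$$
For $1\le N\le n$,
$$\frac1N\le2\sum_{l=1}^{2n}\frac{\mathbf 1\{N\le l\}}{l(l+1)}.$$
Apply this to both depths and use Lemma 3:
$$\mathbb E\big[\rho_{ij}^2\mathbf 1\{i,j\in U\}\big]\lesssim\frac{M\log^2n}{n^2\nu^4}=\frac{p^2\log^6n}M.$$
Hence $\mathbb E\varrho^2\lesssim M^{-1}\log^6n$ and $\mathbb E\eta\lesssim M^{-1/2}\log^6n$.

**The size of $r$.** Let $\lambda\ge Ch^\alpha$ for a large constant $C$, and put $\zeta=\lambda t/(2\sigma\sqrt q)$. Using (3) and $u(v)\le e^{-v}$, for $j\in U$ we get
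$$u(\lambda t/s_j)\le e^{-\lambda t/(2\nu)}+e^{-\zeta\sqrt{N(x_j)}}\le\frac p8+e^{-\zeta\sqrt{N(x_j)}}.$$
Lemma 3 gives $\mathbb P(j\in U,\ N(x_j)\le y)\le2Mqy/n$ for every real $y\ge0$. Therefore
$$\mathbb E\sum_{j\in U}e^{-\zeta\sqrt{N(x_j)}}\le\int_0^\infty\frac{2Mqw^2}{\zeta^2}e^{-w}\,\mathrm dw=\frac{4Mq}{\zeta^2}.$$
If $r>\lambda$, then $\sum_{j\in U}u(\lambda t/s_j)\ge9pn/16$. So Markov's inequality yields
$$\mathbb P(r>\lambda)\lesssim\frac M{pnt^2\lambda^2}\asymp\frac{h^{2\alpha}}{\lambda^2}.$$
It follows that $\|r\|_{L^{3/2}}\lesssim h^\alpha$.

**Conclusion.** Since $\eta\le1$, Hölder's inequality gives $\mathbb E[r\sqrt\eta]\le\|r\|_{L^{3/2}}(\mathbb E\eta)^{1/3}$. The factor $t\sqrt{\log(2K_t)}$ is $O(\log n)$, while $\mathbb E\eta$ is polynomially small. By Proposition 1 and (3), the event that the pool is rich and Step 1 is passed contributes $O(h^\alpha)$ to the shortfall.

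Elsewhere the loss is at most $2$, and one of the following occurs:

- The pool is not rich. This has probability $e^{-\Omega(pn)}$.
- More than $pn/16$ pool designs have norm above $R$. Each does so with probability at most $p/32$, so this also has probability $e^{-\Omega(pn)}$.
- More than $pn/16$ pool designs in the ball have depth zero. By Lemma 3 and Markov's inequality, this has probability $O(M/(pn))=O(\Lambda h^{2\alpha})$.

All three probabilities are $o(h^\alpha)$. ∎

## D Lower Bounds

### D.1 A Supporting Lemma

Fix a law $P$ that gives mass $\beta/M$ to each of $M$ disjoint closed cells $C_1,\dots,C_M$, where $\beta\le1$. Let $\bar N=\beta n/M$. Draw $\chi_1,\dots,\chi_M$ i.i.d. from $\mathrm{Bernoulli}(w)$. Suppose that $f^*=\Delta\chi_j$ on $C_j$ and $f^*=0$ on the rest of the support. The target is $a=\Delta$.

**Lemma 4.** Let $t,\lambda>0$ and $\Delta=\lambda\sigma/(t\sqrt{\bar N})$. Suppose that the class contains every such instance whose target is $p$-covered. Then
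$$\frac{\mathcal R_K}\Delta\ge\frac{(1-w)(1-\delta)}{1-w+we^\lambda}-\mathbb P\Big(\frac\beta M\sum_j\chi_j<p\Big),$$
where
$$\delta=(\beta K\wedge M)\exp\Big\{-t^2+\bar N\big(e^{(t^2+\lambda)/(2\bar N)}-1\big)\Big\}.$$

*Proof.* Since $P$ is fixed, $\hat x$ is independent of $\chi$ given $\mathcal D_{\rm label}$. The laws of $\mathcal D_{\rm label}$ for different $\chi$ are mutually absolutely continuous, so the budget holds for every $\chi$. Put
$$L_j=\prod_{i:X_i\in C_j}\exp\Big(\frac{\Delta y_i-\Delta^2/2}{\sigma^2}\Big).$$
The posterior probability that $\chi_j=0$ is $(1-w)/(1-w+wL_j)$.

Let $N_j\sim\mathrm{Bin}(n,\beta/M)$ count the labels in $C_j$, and put $\theta=t^2/\lambda$. For either value of $\chi_j$,
$$\mathbb E[L_j^\theta\mid N_j,\chi_j]\le\exp\Big(\frac{N_j\theta(\theta+1)\Delta^2}{2\sigma^2}\Big)=\exp\Big(\frac{N_j(t^2+\lambda)}{2\bar N}\Big).$$
Averaging over $N_j$ and applying Markov's inequality gives $\mathbb P(L_j>e^\lambda)\le\delta/(\beta K\wedge M)$.

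The budget gives $\hat P(C_j)\le(\beta K\wedge M)/M$. So $\hat x$ falls in a cell with $L_j>e^\lambda$ with probability at most $\delta$. Otherwise, the posterior probability that $f^*(\hat x)=0$ is at least $(1-w)/(1-w+we^\lambda)$.

The loss lies in $[0,\Delta]$. Discarding the instances whose target is not covered therefore costs at most $\Delta$ times their prior probability. ∎

### D.2 Proof of the Lower Bound in Theorem 1

Fix $p'\in(p,1)$ and $\epsilon>0$. Set
$$w=p'\vee p_0,\qquad\beta=p'/w,\qquad v=u^{-1}(w),$$
so that $\kappa(p')=v/\sqrt\beta$.

Take $M=d$. Let $z=\sqrt d\,e_j$ with probability $\beta/d$ for each $j$, and let $z=0$ otherwise. Take $g^*(z)=\Delta\chi^\top z/\sqrt d$. Apply Lemma 4 with $\lambda=1+v$ and $t^2=2(1+\epsilon)\Lambda$, where $\Lambda=\log(K\wedge d)$. Since $\Delta\to0$, Assumption 3 holds eventually.

The hypothesis on $n$ gives $(t^2+\lambda)/\bar N\to0$. Hence
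$$\delta\le\exp\{\Lambda-(1-o(1))t^2/2\}\to0.$$
Since $\beta w=p'>p$, the target is covered with probability tending to one. Finally, $(1-w)/w=ve^{1+v}$ implies $(1-w)/(1-w+we^\lambda)=v/(1+v)$. Therefore
$$\mathcal R_K\ge(1-o(1))\frac{v\Delta}{1+v}=(1-o(1))\,\kappa(p')\,\sigma\sqrt{\frac d{2(1+\epsilon)n\Lambda}}.$$
Let $p'\downarrow p$ and $\epsilon\downarrow0$. ∎

### D.3 Proof of the Lower Bound in Theorem 2

Let $\Lambda=\log(pK\wedge n)$ and $R=\sqrt{\log(1/p)/d}$. Define $h$ by $h^{2\alpha+d}=C_1R^d/(pn\Lambda)$, with $C_1$ a large constant. Place $M=\lfloor R/h\rfloor^d$ grid cubes $z_j+[0,h]^d$ in $[0,R]^d$, and let $C_j=z_j+[h/4,3h/4]^d$.

Spread latent mass $\beta=2p$ uniformly over the cells $C_j$. Spread the rest uniformly over $[-1/(2\sqrt d),0]^d$. The first part has norm at most $\sqrt{\log(1/p)}$, and the second has norm at most $1/2$. So the tail condition in Assumption 4 holds.

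Fix a smooth $\Psi:\mathbb R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Put
$$g^*(z)=\Delta\sum_j\chi_j\Psi\big((z-z_j)/h\big).$$
Apply Lemma 4 with $w=3/4$, $\lambda=1$ and $t^2=4\Lambda$. Then
$$\Delta^2=\frac{\sigma^2M}{8pn\Lambda}\le\frac{\sigma^2h^{2\alpha}}{8C_1}.$$
The bumps have disjoint supports, so $\|g^*\|_{\mathcal H^\alpha}\lesssim\Delta h^{-\alpha}$. This norm is at most one when $C_1$ is large. For that fixed $C_1$ and large $n$, we have $\Delta\asymp h^\alpha$.

Uniformly in $p$ and $K$, we have $M\to\infty$, $M\le n$ and $(t^2+1)/\bar N\lesssim\Lambda^2h^{2\alpha}\to0$. Since $\Lambda\ge\log200$, for large $n$,
$$\delta\le2e^\Lambda\exp\{-4\Lambda+0.55(4\Lambda+1)\}\le\tfrac12.$$
By Hoeffding's inequality, the target fails to be covered with probability at most $e^{-M/8}$. Lemma 4 gives $\mathcal R_K\gtrsim h^\alpha$, as required.

Finally, consider an unrestricted generator. If $A^\top\hat x$ lies in the $j$th grid cube, replace $\hat x$ by a point of $AC_j$. Otherwise replace it by $0$. Since $h^*\le0$ and $\Psi\le1$, this never lowers the reward, and the new generator has budget $\infty$. So the bound applies to unrestricted generators as well. ∎

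### D.4 Proof of Proposition 2

Put $\Delta=z_p\tau/2\le1$. Let $\beta^*_i=\Delta\varsigma_i/\sqrt d$, with independent uniform signs $\varsigma_i$. The target $a=z_p\Delta$ is $p$-covered for every choice of signs.

Let $\bar\beta=\mathbb E[\beta^*\mid\mathcal D_{\rm label}]$. For every $c>0$, Jensen's inequality and the budget give
$$\mathbb E_{\hat P}[\bar\beta^\top z]\le\frac1c\log\mathbb E_{\hat P}e^{c\bar\beta^\top z}\le\frac{\log K}c+\frac c2\|\bar\beta\|_2^2.$$
Optimizing over $c$ and averaging, we obtain $\mathbb Ef^*(\hat x)\le\sqrt{2\log K\cdot\mathbb E\|\bar\beta\|_2^2}$.

To bound $\mathbb E\bar\beta_i^2$, reveal all signs except $\varsigma_i$. This can only increase the second moment of the posterior mean. The posterior mean of $\varsigma_i$ becomes
$$T=\tanh(\Gamma\varsigma_i+\sqrt\Gamma\,G),\qquad\Gamma=\frac{\Delta^2}{d\sigma^2}\sum_{l=1}^n(A^\top X_l)_i^2,$$
where $G$ is standard normal and independent of $(\Gamma,\varsigma_i)$. Since $\tanh$ is odd and $1$-Lipschitz,
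$$\mathbb ET^2=\mathbb E[\varsigma_iT]=\mathbb E\tanh(\Gamma+\sqrt\Gamma\,G)\le\mathbb E\Gamma=\frac{n\Delta^2}{d\sigma^2}.$$
Hence $\mathbb E\|\bar\beta\|_2^2\le n\Delta^4/(d\sigma^2)$. The Bayes gap is therefore at least $z_p\Delta-\Delta^2/\tau=z_p^2\tau/4$. ∎
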